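# A Direct Proof of the Average Cost Error Bound for Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Veatch showed that a Lagrangian approximate linear program estimates the optimal average cost of a finite Markov decision problem to within a multiple of the best weighted fit to the differential cost. His proof takes a vanishing discount limit of a discounted bound and depends on a continuity analysis of parametric linear programs. We prove the theorem from two elementary inequalities, with no discounting and no continuity argument. The proof applies to every optimal solution. It also gives a smaller constant and, under integrability conditions, extends to countable state spaces.

## 1 Introduction

Approximate linear programming (ALP) makes a large Markov decision problem (MDP) more tractable by restricting the linear program (LP) for Bellman's equation to the span of a few basis functions. A basic question is whether the restricted LP gives an accurate answer whenever that span contains a good approximation to the value function.

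For discounted cost, de Farias and Van Roy [2] showed that it does. Desai et al. [4] obtained a stronger guarantee for a smoothed LP, in which constraints may be violated at a price. The average cost counterpart is the main result of Veatch [9, Theorem 2]. He derives it from the bound in [4] by letting the discount factor tend to one, and most of the work lies in passing to the limit in the LPs.

This paper proves Veatch's theorem directly. Averaging the constraints with respect to the optimal stationary distribution shows that the error of any feasible point is at most the gap between its objective value and the optimal average cost. It then suffices to exhibit one feasible point with a small gap. The plan is adapted from the discounted proof of Desai et al., but its steps become shorter for average cost, and we use no result from [4] or [9].

The LP formulation of average cost MDPs goes back to Manne [5], and its approximation by basis functions to Schweitzer and Seidmann [8]. Penalized constraint violations proportional to a weight function appear in the cost-shaping LP of de Farias and Van Roy [3].

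Sections 2 and 3 define the MDP and the LPs. Section 4 contains the proof, followed by the improved constant and an example. Section 5 compares the argument with earlier ones, and Section 6 treats countable state spaces.

## 2 Average cost MDPs

We use the setting and notation of [9]. The state space $\mathcal S$ and the action sets $\mathcal A(x)$ are finite. Action $a$ in state $x$ costs $g(x,a)\ge 0$ and leads to state $y$ with probability $p_a(x,y)$. A stationary policy $u$ has cost vector $g_u$ and transition matrix $P_u$. Its average cost $\lambda_u$ is assumed to be the same from every initial state:

$$\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}P_u^t g_u=\lambda_u\mathbf 1. \tag{1}$$

Write $\lambda^*=\min_u\lambda_u$, $T_uh=g_u+P_uh$, and $Th=\min_uT_uh$. Minima, absolute values, and inequalities of vectors are componentwise. The function to be approximated is a solution $h^*$ of Bellman's equation

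$$Th^*-h^*=\lambda^*\mathbf 1. \tag{2}$$

A solution exists in any finite MDP whose optimal average cost is independent of the initial state; see Bertsekas [1, Chapter 4] or Puterman [7, Chapters 8 and 9]. In [9], $h^*$ is the optimal bias. Here it may be any solution of (2).

Let $u^*$ be an average cost optimal policy and let the row vector $\pi^*$ be a stationary distribution under $u^*$. Then

$$\pi^*P_{u^*}=\pi^*\qquad\text{and}\qquad \pi^*g_{u^*}=\lambda^*. \tag{3}$$

The first equation is the definition of stationarity, and the second follows on multiplying (1), with $u=u^*$, by $\pi^*$. In [9] this distribution arises as a limit of discounted state frequencies. We allow any $\pi^*$ satisfying (3).

For a function $\psi\ge \mathbf 1$ on $\mathcal S$, define

$$\|h\|_{\infty,1/\psi}=\max_x\frac{|h(x)|}{\psi(x)},\qquad \beta(\psi)=\max_{x,a}\frac{\sum_y p_a(x,y)\psi(y)}{\psi(x)}.$$

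Thus $P_u\psi\le\beta(\psi)\psi$ for every $u$.

## 3 Average cost approximate linear programs

Let $\Phi$ be a matrix whose columns $\phi_1,\dots,\phi_K$ are arbitrary basis functions. The Lagrangian smoothed ALP of [9] is

$$\begin{aligned}\text{(LSALP)}\qquad \max_{\lambda,r,s}\ \ &\lambda-2\pi^*s\\ \text{s.t.}\ \ &T\Phi r-\Phi r+s\ge\lambda\mathbf 1\\ &s\ge0.\end{aligned}$$

The first constraint stands for one linear inequality per state-action pair. Fixing $s=0$ gives the ordinary approximate LP, denoted (ALP).

Both programs have the feasible point $(0,0,0)$, and inequality (5) below bounds their objectives by $\lambda^*$. Hence both have optimal solutions. We write $(\lambda_L^*,r_L^*,s_L^*)$ for an arbitrary optimal solution of (LSALP), and $\lambda_A^*$ for the optimal value of (ALP).

## 4 A direct error bound

**Theorem 1** (Veatch [9, Theorem 2]) *For every $\psi\ge\mathbf 1$ and every optimal solution of (LSALP),*

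$$|\lambda^*-\lambda_L^*|\le 2(\pi^*\psi)(\beta(\psi)+1)\min_r\|h^*-\Phi r\|_{\infty,1/\psi}.$$

**Proof.** Let $(\lambda,r,s)$ be feasible. Multiply the first constraint by $\pi^*$ and use $T\Phi r\le T_{u^*}\Phi r$ and (3):

$$\lambda\le\pi^*(g_{u^*}+P_{u^*}\Phi r-\Phi r+s)=\lambda^*+\pi^*s. \tag{4}$$

Since also $\pi^*s\ge0$,

$$|\lambda^*-\lambda|=\lambda^*-\lambda+2\max\{\lambda-\lambda^*,0\}\le\lambda^*-(\lambda-2\pi^*s). \tag{5}$$

Now take any $r$, and put $e=\Phi r-h^*$ and $\delta=(\beta(\psi)+1)\|e\|_{\infty,1/\psi}$. By (2), every policy $u$ satisfies

$$T_u\Phi r-\Phi r=(T_uh^*-h^*)+P_ue-e\ \ge\ \lambda^*\mathbf 1-P_u|e|-|e|\ \ge\ \lambda^*\mathbf 1-\delta\psi. \tag{6}$$

Hence $(\lambda^*,r,\delta\psi)$ is feasible, and optimality gives $\lambda_L^*-2\pi^*s_L^*\ge\lambda^*-2\delta\,\pi^*\psi$. By (5), $|\lambda^*-\lambda_L^*|\le2\delta\,\pi^*\psi$. Minimizing over $r$ proves the theorem. ■

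A different feasible point lowers the constant. It also recovers the bound for (ALP) in [9, Theorem 1].

**Corollary 1** *For every $\psi\ge\mathbf 1$ and every optimal solution of (LSALP),*

$$|\lambda^*-\lambda_L^*|\le(2\pi^*\psi-1)(\beta(\psi)+1)\min_r\|h^*-\Phi r\|_{\infty,1/\psi}. \tag{7}$$

*Moreover, $0\le\lambda^*-\lambda_A^*\le2\min_r\|h^*-\Phi r\|_\infty$.*

**Proof.** By (6) and $\psi\ge\mathbf 1$, the point

$$(\lambda^*-\delta,\ r,\ \delta(\psi-\mathbf 1)) \tag{8}$$

is feasible. Its objective value is $\lambda^*-\delta(2\pi^*\psi-1)$, so (5) gives (7). When $\psi=\mathbf 1$, we have $\delta=2\|h^*-\Phi r\|_\infty$ and the slack in (8) vanishes. The point is then feasible for (ALP), so $\lambda_A^*\ge\lambda^*-\delta$. Finally, (4) with $s=0$ gives $\lambda_A^*\le\lambda^*$. ■

Equality can hold in (7), with an error of either sign. Take two states with costs $0$ and $2$, and a single action that switches the state with probability $p\in(0,1]$. Then $\pi^*=(\frac12,\frac12)$ and $\lambda^*=1$, and $h^*=(-\frac1{2p},\frac1{2p})^T$ solves (2). With $\Phi=0$, optimizing over $s$ reduces (LSALP) to

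$$\max_\lambda\ \ \lambda-\max\{\lambda,0\}-\max\{\lambda-2,0\}.$$

Every $\lambda\in[0,2]$ is optimal, and both endpoints have error $1$. For $\psi=\mathbf 1$ the right side of (7) is $1/p$, which equals this error at $p=1$.

## 5 Relation to other proofs

The only earlier proof of Theorem 1 that we know is Veatch's. Our description follows the June 2011 revision of [9]; we have not seen the full text of the journal version. That proof has three ingredients:

1. The discounted error bound of Desai et al. [4, Theorem 2].
2. The expansion of the discounted cost-to-go as the discount factor $\alpha$ tends to one, which relates the discounted and average cost fitting errors.
3. Convergence of the rescaled discounted LP estimates [9, Lemma 2]. This relies on Martin's continuity theorem [6] and on bounds for optimal solutions that are uniform in $\alpha$ [9, Lemmas 4 and 5]. Those bounds use Blackwell optimality and an analysis of the extreme feasible directions of the exact LP.

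The proof in Section 4 needs none of these. It also has no difficulty with multiple optima. In the example above, a family of discounted estimates can converge to at most one point of $[0,2]$, so a convergence statement requires a choice of $\lambda_L^*$. Inequality (5) holds at all optimal solutions at once.

The closest argument is the discounted one of Desai et al. They prove a pointwise comparison with the optimal cost-to-go using $(I-\alpha P_{u^*})^{-1}$, where $u^*$ is now discount optimal [4, Lemma 2]. From it they bound a weighted $L_1$ error in terms of the penalized objective, which they evaluate at a shifted approximation. The use of the factor $2$ to control an absolute value, the weighted estimate underlying (6), and the shift in (8) all come from their proof.

The simplification for average cost is that the quantity being estimated is a scalar variable of the LP. The pointwise comparison is therefore replaced by the single line (4), which is weak duality for the LP of Manne [5] with costs $g+s$. For Theorem 1 no shift is needed either, since $\lambda$ can be set equal to $\lambda^*$. The slack $\delta\psi$ has the form used by de Farias and Van Roy [3].

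As in [9], the objective of (LSALP) contains the unknown distribution $\pi^*$, and the bound concerns the estimate of $\lambda^*$. The mixing time bounds [9, Theorems 3 and 4] are separate results about a discounted LP and are not considered here.

## 6 Countable state spaces

Veatch [9, Section 7] asks for an extension to countable $\mathcal S$. The obstacles he lists include Blackwell optimality, uniqueness of LP solutions, and LP continuity in infinite dimensions. These do not arise in the direct proof. Given (2) and (3), only convergence of the sums has to be checked.

Let $\mathcal S$ be countable, with finite action sets and $g\ge0$. Replace the maxima defining $\|\cdot\|_{\infty,1/\psi}$ and $\beta(\psi)$ by suprema, and require $\pi^*s<\infty$ in (LSALP). Since the optimum may not be attained, we allow nearly optimal points.

**Theorem 2** *Suppose that a real number $\lambda^*$, a function $h^*$, a policy $u^*$, and a distribution $\pi^*$ satisfy (2) and (3), with all sums absolutely convergent. Suppose that $\pi^*|\phi_k|$ and $(P_u|\phi_k|)(x)$ are finite for all $k$, $u$, and $x$. Let $\psi\ge\mathbf 1$ have $\pi^*\psi<\infty$ and $\beta(\psi)<\infty$. If $(\lambda,r,s)$ is feasible for (LSALP) and its objective value is within $\eta\ge0$ of the supremum, then*

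$$|\lambda^*-\lambda|\le(2\pi^*\psi-1)(\beta(\psi)+1)\inf_{r'}\|h^*-\Phi r'\|_{\infty,1/\psi}+\eta.$$

**Proof.** By Tonelli's theorem and (3), $\pi^*(P_{u^*}|\Phi r|)=\pi^*|\Phi r|<\infty$. Fubini's theorem therefore justifies the cancellation in (4), and (5) holds at every feasible point. In particular, the supremum of (LSALP) lies in $[0,\lambda^*]$.

If the infimum in the statement is infinite, there is nothing to prove. Otherwise take any $r'$ for which $\delta=(\beta(\psi)+1)\|h^*-\Phi r'\|_{\infty,1/\psi}$ is finite. With $r'$ in place of $r$, the sums in (6) converge absolutely, so (6) holds. Since $\pi^*\psi<\infty$, the corresponding point (8) is feasible. Hence

$$\lambda-2\pi^*s\ge\lambda^*-\delta(2\pi^*\psi-1)-\eta.$$

Apply (5) and take the infimum over $r'$. ■
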